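# Exact Conditions and Sharp Rates for the Convergence of Interventional Distributions under Temporal Causal Priors

Claude

*Autonomous unpublished manuscript*

## Abstract

A causal foundation model for time series is trained to approximate the conditional interventional distribution (CID) of its prior. Thumm et al. (2026) prove that the CID converges to an average over the true observational equivalence class. They assume Markov observations, the existence of tests, and continuity of that average, and they obtain no rate. We replace these assumptions by a necessary and sufficient condition, for analytic priors over linear-plus-nonlinear models with arbitrary acyclic graphs and hidden confounders. At every ground truth, the CID converges to the class average exactly when the causal effect is mean-independent of the direction from which the prior approaches the class. The total variation error is then $O_P(1/\log T)$, which is sharp. Otherwise the CID has an explicit random limit, and tempering the likelihood restores convergence. At almost every ground truth the rate is polynomial, and for a single model family a $\sqrt T$ central limit theorem holds. Identifiability is never assumed.

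## 1. Introduction

A long observational record can determine the law of a time series and still leave the effect of an intervention open. Causal Prior-Data Fitted Networks (PFNs) handle this by averaging over a prior on temporal structural causal models (TSCMs). As the record grows, one hopes that their target approaches the prior average over all TSCMs that explain the observations equally well.

Theorems 3.1 and D.1 of Thumm et al. (2026) give sufficient conditions for this, two of which are restrictive. First, the observed series must be Markov, which generally fails when a hidden confounder is autoregressive. Second, the class average must depend continuously on the observational law. We show that this can fail at half of the models drawn from a linear Gaussian prior. We therefore ask: *exactly when does the CID converge, and how fast?*

We answer both parts for analytic priors. Theorem 3.1 gives the limit and an exact convergence criterion at every ground truth, and Theorem 3.2 gives faster rates at almost every ground truth. Section 4 shows that the conclusions are sharp. Related work and the origins of our tools are discussed in Appendix A.

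## 2. Methodology: Temporal Causal Priors with Hidden Variables

**Temporal Causal Structures** A TSCM $\psi$ generates a stationary process $(s_t)_{t\in\mathbb Z}$, of which a subvector $z_t=(a_t,\mathbf x_t,y_t)$ is observed. Let $P_\psi$ be the law of $(z_t)$ and $[\psi]=\{\psi':P_{\psi'}=P_\psi\}$. The data $\mathcal D_0^{T-1}=(z_0,\dots,z_{T-1})$ come from $P_0=P_{\psi_0}$. We write $\Pi$ for the prior, $\Pi_T$ for the posterior, and $L_T(\psi)$ for the likelihood ratio against $\psi_0$.

**Interventional Distributions** Fix an intervention value. For a history $H$, define

$$q_\psi^H=p(y_T=\cdot\mid do(a_T),H,\psi)\in L^1(\mathbb R),\qquad Q_T=\int q_\psi^{H_T}\,d\Pi_T(\psi).\tag{1}$$

All results hold for both of the following choices of $H_T$.

- *Fixed context.* $H_T=H$ is a fixed value of the last $k$ observations. This is the quantity studied by Thumm et al. (2026).
- *Running context.* $H_T=\mathcal D_0^{T-1}$, so that $Q_T$ is the CID $p(y_T\mid do(a_T),\mathcal D_0^{T-1})$ even when hidden variables have memory. In limit statements, $H$ then denotes an infinite past drawn from $P_0$.

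### 2.1. Analytic Priors

An *analytic family* has a fixed time-lagged graph with acyclic instantaneous part, and a parameter $\theta$ in a connected open set $U\subset\mathbb R^d$. With state $X_t=(s_{t-K},\dots,s_{t-1})$, its equations are

$$s_t=\sum_{j=0}^K A_j(\theta)s_{t-j}+f(\theta;s_t,X_t)+\operatorname{diag}(\sigma(\theta))\,\epsilon_t.\tag{2}$$

Here $A_j$ and $f$ respect the graph, and the $\epsilon_t$ are independent standard Gaussian vectors. We require the following.

1. **Stability.** $A_j$ and $\sigma>0$ are real analytic. The companion matrix of $((I-A_0)^{-1}A_j)_{j\ge1}$ has spectral radius below one.
2. **Bounded nonlinearity.** $f$ is measurable. Each point of $U$ has a complex neighbourhood on which $f$ is holomorphic in $\theta$ and bounded, uniformly in its other arguments.
3. **Non-triviality.** $P_\theta$ is not constant on $U$.

A prior on the family is the normalised restriction of a smooth positive density to a compact set $\Theta\subset U$ of positive volume. This set must be defined by sign conditions on finitely many analytic functions on $U$; a box is an example. An *analytic prior* is a finite mixture of such priors, on the disjoint union of their parameter sets. The families share the observed variables, but may have different graphs, lags and hidden variables.

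Admissible mechanisms include stable linear ones and weighted sums of bounded activations, such as those used by Thumm and Chen (2026). They also include tanh networks with clipped inputs.

## 3. Convergence of the Conditional Interventional Distribution

The conditional prior $\Pi(\cdot\mid[\psi_0])$ is defined only up to a null set of classes. To make a statement at every $\psi_0$, we condition on shrinking neighbourhoods. Define the *distance* and the *direction* of $\psi$ from $\psi_0$ by

$$\delta(\psi)^2=-\lim_{T\to\infty}\frac2T\,\mathbb E_0\log L_T(\psi),\qquad v_\psi=\frac1{\delta(\psi)}\log\frac{p_\psi(z_0\mid z_{-\infty}^{-1})}{p_{\psi_0}(z_0\mid z_{-\infty}^{-1})}\in L^2(P_0).$$

The proof shows that $\delta$ vanishes exactly on $[\psi_0]$, which is $\Pi$-null, and that $v_\psi$ is well defined elsewhere. Let $W$ be the centred Gaussian process on $L^2(P_0)$ with covariance $\langle v,v'\rangle$, independent of $H$.

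**Theorem 3.1** (Every ground truth). *Let $\Pi$ be an analytic prior and $\psi_0$ any point of its support. There are $c,\kappa>0$ and an integer $l\ge1$ such that, as $\varepsilon\to0$,*

$$\Pi(\delta\le\varepsilon)\sim c\,\varepsilon^\kappa\log^{l-1}(1/\varepsilon).$$

*The law of $(\psi,v_\psi)$ under $\Pi(\cdot\mid\delta\le\varepsilon)$ converges weakly to a law $\mu$ on $[\psi_0]\times\{\|v\|=1\}$. Define*

$$\bar Q_T=\int q_\psi^{H_T}d\mu,\qquad S(x)=\int_0^\infty r^{\kappa-1}e^{rx-r^2/2}\,dr .$$

*Let $\omega_T=1/\log T$ if $l\ge2$, and $\omega_T=T^{-\gamma}$ for a suitable $\gamma>0$ if $l=1$.*

*(a) **Limit.** In distribution in $L^1(\mathbb R)$,*

$$Q_T\Longrightarrow\frac{\int q_\psi^H\,S(W(v))\,d\mu(\psi,v)}{\int S(W(v))\,d\mu(\psi,v)}.\tag{3}$$

*(b) **Exact criterion.** The following are equivalent.*

- *(i) The limit (3) is almost surely a function of $H$ alone.*
- *(ii) For almost every $H$, $\mathbb E_\mu[q_\psi^H\mid v]$ is $\mu$-almost surely constant.*
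- *(iii) $\|Q_T-\bar Q_T\|_1=O_P(\omega_T)$.*

*If they fail, no probability measure $\nu$ on the support of $\Pi$ satisfies $\|Q_T-\int q_\psi^{H_T}d\nu\|_1\to0$ in probability.*

*(c) **Tempering.** Define $\tilde Q_T$ as in (1), with the likelihood raised to the power $T^{-1/2}$. Then $\|\tilde Q_T-\bar Q_T\|_1=O_P(\omega_T)$, whether or not (ii) holds.*

To interpret (ii), note that sampling noise favours some directions over others by a factor $S(W(v))$, which does not tend to one. This noise disappears from the forecast exactly when all directions carry the same average causal effect.

**Theorem 3.2** (Almost every ground truth). *Let $\Pi$ be an analytic prior. For $\Pi$-almost every $\psi_0$, the following hold.*

*(a) Under $\mu$, $\psi$ has law $\Pi(\cdot\mid[\psi_0])$ and is independent of $v$. Moreover $l=1$, so $\|Q_T-\bar Q_T\|_1=O_P(T^{-\gamma})$ for some $\gamma>0$.*

*(b) Suppose $\Pi$ has a single family. Then the classes near $[\psi_0]$ have smooth coordinates $\eta$, with nonsingular Fisher information $\mathcal I$ at the true value $\eta_0$. If $\bar q^H(\eta)$ denotes the class average of $q_\psi^H$, then in $L^1(\mathbb R)$*

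$$\sqrt T\,(Q_T-\bar Q_T)\Longrightarrow\nabla\bar q^H(\eta_0)\cdot Z,\qquad Z\sim\mathcal N(0,\mathcal I^{-1})\ \text{independent of }H .$$

Both theorems are proved in Appendix B.

## 4. Case Studies

### 4.1. An Instrumental Variable Prior without Convergence

Let $u_t$ be hidden, let $(\theta_1,\theta_2)$ be uniform on $[-\frac12,\frac12]^2$, and set

$$x_t=\epsilon_{1,t},\quad u_t=\epsilon_{2,t},\quad a_t=\theta_1x_t+u_t+\epsilon_{3,t},\quad y_t=\theta_2a_t-2\theta_2u_t+\sqrt{2-2\theta_2^2}\,\epsilon_{4,t}.$$

Then $(a_t,y_t)\mid x_t\sim\mathcal N(\theta_1x_t(1,\theta_2),2I)$, while $q_\theta=\mathcal N(\theta_2a_T,\,2+2\theta_2^2)$.

Take a ground truth with $\theta_1=0$. Then $\delta^2=\theta_1^2(1+\theta_2^2)/2$ and $\kappa=1$. The limiting directions are $\pm(e_1+\theta_2e_2)/\sqrt{1+\theta_2^2}$, where $e_1=x_0a_0/\sqrt2$ and $e_2=x_0y_0/\sqrt2$ are orthonormal. The direction determines $\theta_2$, so (ii) fails. Since $S(x)+S(-x)=\sqrt{2\pi}\,e^{x^2/2}$, the limit (3) mixes $q_\theta$ against the random density proportional to

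$$(1+\theta_2^2)^{-1/2}\exp\frac{(Z_1+\theta_2Z_2)^2}{2(1+\theta_2^2)},\qquad (Z_1,Z_2)\sim\mathcal N(0,I).$$

The data are i.i.d., the Kullback–Leibler support condition holds, and the sample mean of $x_ta_t$ provides exponential tests. Thus continuity cannot simply be deleted from the theorem of Thumm et al. (2026).

### 4.2. Multi-Structure Priors and Sharpness of the Rates

Mix two families with equal weights. In both, $(a_t,y_t)$ is i.i.d. standard bivariate normal with correlation $\frac12$, independent of a covariate $x_t$. Family 1 has $a_t\to y_t$ and family 2 has $y_t\to a_t$. Their interventional densities are $q_1=\mathcal N(a_T/2,3/4)$ and $q_2=\mathcal N(0,1)$, so

$$\|Q_T-q_1\|_1=\Pi_T(\text{family 2})\,\|q_2-q_1\|_1 .$$

By Equation 11 below, the marginal likelihood ratio of each family has the exact order, in probability, of its prior mass on $\{\delta\le T^{-1/2}\}$. All parameters are uniform on $[-\frac12,\frac12]$.

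**The logarithmic rate is attained.** Let $x_t=\theta_1\theta_2x_{t-1}+\epsilon_t$ in family 1 and $x_t=\theta_1x_{t-1}+\epsilon_t$ in family 2. If the true $x_t$ is white noise, the two masses of $\{\delta\le\varepsilon\}$ have orders $\varepsilon\log(1/\varepsilon)$ and $\varepsilon$. Hence $\bar Q_T=q_1$, condition (ii) holds, and the error has exact order $1/\log T$.

**No universal exponent exists in Theorem 3.2(a).** Let $x_t=\theta_1x_{t-1}+\epsilon_t$ in family 1 and $x_t=\theta_1x_{t-1}+\theta_2^{\,j}+\epsilon_t$ in family 2, for an integer $j\ge1$. At every ground truth in family 1, the masses have orders $\varepsilon$ and $\varepsilon^{1+1/j}$. The error therefore has exact order $T^{-1/(2j)}$.

In this last example the class average is $q_1$ almost everywhere on family 1, and $q_2$ almost everywhere on family 2. The laws of family 2 accumulate at every law of family 1. No version of the class average is therefore continuous at any point of family 1, a set of prior probability $\frac12$. Condition (ii) nevertheless holds there.

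## 5. Conclusion

For analytic temporal priors, one mean-independence condition decides whether the CID converges up to observational equivalence. Convergence, when it occurs, is never slower than $1/\log T$, and tempering secures it at every ground truth.

**Limitations and outlook.** The earlier theorem allows general priors, subject to its assumptions. Our results at every ground truth require stationarity, Gaussian innovations, compact parameter sets and analytic dependence on the parameters. They do not cover untruncated Gaussian weights, or $\tanh(w^\top x)$ with unclipped inputs. For general priors we have only the almost-everywhere statement of Proposition B.1, without a rate. We also study the exact Bayesian target, and leave the approximation error of a trained network open.

# A. Related Work

### A.1. Causal Foundation Models

The closest result is that of Thumm et al. (2026). For i.i.d. data, Robertson et al. (2025), Bellot and Dhir (2026) and Han et al. (2026) obtain convergence to the class average through Doob-type arguments, which leave an exceptional null set and give no rate. Flaxman et al. (2026) take convergence within the class as an assumption. Melnychuk et al. (2026) study identified average treatment effects, and Lungu et al. (2026) compute posterior limits over small linear Gaussian graphs. We know of no earlier necessary and sufficient condition for convergence to the class average, nor of the rate dichotomy in Theorem 3.1(b).

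### A.2. Non-Identified and Singular Models

Convergence to a conditional prior is classical when a regular identified parameter is given (Poirier, 1998; Moon and Schorfheide, 2012). The proof of Theorem 3.2 constructs such a parameter almost everywhere. Section 4.1 is an instance of the known weak-instrument phenomenon (Staiger and Stock, 1997; Andrews and Mikusheva, 2022).

The use of resolution of singularities, the likelihood form (10), the function $S$ and random posterior limits are due to Watanabe (2009; 2018) for i.i.d. data. Theorem 3.1(a) adapts these ideas as a step towards the criterion and the rates. Normalised directions follow Dacunha-Castelle and Gassiat (1999), and conditioning by shrinking neighbourhoods follows Tjur (1974). Vanishing likelihood powers were used for robustness by Miller and Dunson (2019).

### A.3. Partially Observed Time Series

Douc et al. (2016) prove posterior consistency for partially observed Markov models. Our forgetting argument is a variant of the two-copy method of Kleptsyna and Veretennikov (2008) and Douc et al. (2009). Tadić and Doucet (2020) control higher filter derivatives under strong mixing conditions. Lemma B.2 uses the standard spectral method (Hennion and Hervé, 2001).

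# B. Proofs

### B.1. Arbitrary Priors

We start with a martingale argument in the manner of Doob; compare Robertson et al. (2025) and Al-Najjar and Shmaya (2014).

**Proposition B.1.** *Let $\Pi$ be any prior on a standard Borel space of stationary ergodic TSCMs with jointly measurable densities. Let $G$ be bounded and measurable, with values in a separable Banach space. For $\Pi$-almost every $\psi_0$, we have $\int G\,d\Pi_T\to\mathbb E_\Pi[G\mid[\psi_0]]$ almost surely. Also, for $\Pi$-almost every $\psi_0$,*

$$\Big\|Q_T-\int q_\psi^{H_T}\,\Pi(d\psi\mid[\psi_0])\Big\|_1\to0\quad\text{in }P_0\text{-probability}.$$

*Proof.* Work under the joint law of $\psi$ and the data. By the ergodic theorem, $P_\psi$ is almost surely a function of $z_0^\infty$, and also of $z_{-\infty}^{-1}$. Given $P_\psi$, the observations are independent of $\psi$. Martingale convergence and Fubini's theorem give the first claim, which covers the fixed context.

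For the running context, shift the intervention to time $0$. The two densities being compared are then those of the intervened outcome given $z_{-T}^{-1}$, and given $(z_{-T}^{-1},P_\psi)$. They are conditional expectations of the same $L^1$-valued variable, along filtrations with the same limit. Their difference thus tends to zero almost surely. Fubini's theorem and stationarity finish the proof. $\square$

### B.2. Auxiliary Lemmas

From now on the prior is analytic. Constants $C,c>0$ and $\rho<1$ may change between lines, and are uniform on compact parameter sets. The time shift is $\tau$. The $C^r$ norms are taken over finitely many closed boxes in $U$ whose interiors cover $\Theta$.

Stability and boundedness of $f$ give

$$|X_t|\le C\rho^n|X_{t-n}|+C\sum_{j=1}^n\rho^j(1+|\epsilon_{t-j}|).\tag{4}$$

The transition density is a product of Gaussian densities. Hence, also on small complex neighbourhoods,

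$$|\partial_\theta^\alpha\log p_\theta(s_t\mid X_t)|\le C_\alpha(1+|X_t|^2+|s_t|^2).\tag{5}$$

**Lemma B.2.** *Each model has a unique stationary law, which is exponentially strongly mixing. Each $\theta_*\in U$ has a complex neighbourhood on which, for every $m$, the map $\theta\mapsto p_\theta(z_1^m)\in L^1$ is bounded and holomorphic. For every event $B$ depending on finitely many observations and all real $\lambda$,*

$$\limsup_{T\to\infty}\frac1T\log\mathbb E_\theta\exp\Big\{\lambda\sum_{t=0}^{T-1}\big(1_B\circ\tau^t-P_\theta(B)\big)\Big\}\le C_B\lambda^2.\tag{6}$$

*Proof.* Choose a norm in which the companion matrix at $\theta_*$ is a strict contraction. Put $V(X)=e^{c\|X\|^2}$ with $c$ small. The transition operator satisfies $\mathsf P_{\theta_*}V\le CV^\rho$. The $K$-step density is bounded below on compact sets, so the chain is irreducible and aperiodic, and compact sets are small.

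Under these drift conditions, $\mathsf P_{\theta_*}^n$ converges geometrically to the projection onto the stationary law, as an operator on measures with norm $\int V\,d|\nu|$ (Meyn and Tweedie, 2012, Theorem 16.0.1). This gives the first claim.

By (5), for complex $\theta$ near $\theta_*$,

$$|p_\theta(s\mid X)|\le p_{\theta_*}(s\mid X)\,e^{C|\theta-\theta_*|(1+|X|^2+|s|^2)}.$$

On a small neighbourhood we therefore have $\int\sup_\theta|p_\theta(s\mid X)|\,V(X')\,ds\le CV(X)$, where $X'$ is the next state. Thus $\mathsf P_\theta$ is a holomorphic family of bounded operators.

An isolated simple eigenvalue of such a family and its projection are holomorphic, and the remaining spectrum stays separated (Kato, 1976, Chapter VII). The stationary law is therefore holomorphic. Appending $m$ transitions and integrating out the other variables gives the second claim.

For (6), enlarge $K$ so that $1_B$ is a function of the state, and multiply the kernel by $e^{\lambda1_B}$. Near $(\theta_*,0)$ this operator has a holomorphic dominant eigenvalue $e^{\Gamma(\theta,\lambda)}$. For real $\theta$ we have $\Gamma(\theta,0)=0$ and $\partial_\lambda\Gamma(\theta,0)=P_\theta(B)$. Taylor's formula and compactness prove (6) for small $|\lambda|$. For the remaining $\lambda$, the trivial bound $|\lambda|$ suffices. $\square$

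Let $F_m$ be random smooth functions of the parameter, with $F_m$ depending only on $z_{-m}^0$. We say that $(F_m)$ has *short memory* if there is an $F_\infty$ such that, for all finite $r$ and $p$,

$$\|F_\infty\|_{C^r}\in L^p(P_0),\qquad\big\|\,\|F_m-F_\infty\|_{C^r}\big\|_{L^p(P_0)}\le C\rho^m .$$

**Lemma B.3.** *The sequences $\ell_m(\theta)=\log p_\theta(z_0\mid z_{-m}^{-1})$ and $q_m(\theta)=p(y_0=\cdot\mid do(a_0),z_{-m}^{-1},\theta)\in L^1$ have short memory. For a fixed finite history $H$, the map $\theta\mapsto q_\theta^H$ is smooth.*

*Proof.* For $n\ge m$, define $\ell_{m,n}$ and $q_{m,n}$ in the same way for the model started at $X_{-n}=0$. Put $R_n=n+1+\sum_{t=-n-1}^0|z_t|^2$. Applying (4) to the true model gives $\mathbb E_0e^{cR_n}\le C^{n+1}$. Hence $\|R_n\|_p\le C(n+1)$, and $P_0(R_n>C_0(n+1))\le e^{-n}$ for some $C_0$.

*Polynomial bounds.* By (2) and (4), the density of the full path $s$, from time $-n$ to time $-1$ or $0$, satisfies

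$$e^{-C(n+1+|s|^2)}\le p_\theta(s)\le e^{C(n+1)-c|s|^2}.$$

Condition on any subset of the observations and integrate these bounds over the other coordinates. This yields

$$\mathbb E_\theta\big[e^{c|s|^2/2}\mid\text{those observations}\big]\le e^{CR_n}.\tag{7}$$

In particular the conditional mean of $|s|^{2j}$ is at most $C_jR_n^j$. Differentiating under the integrals and using (5), we obtain

$$\|\ell_{m,n}\|_{C^r}+\|q_{m,n}\|_{C^r}\le CR_n^{r+1}.\tag{8}$$

For $q_{m,n}$ we use that the intervention deletes one Gaussian factor, and that $|s_0|\le C(1+|X_0|+|\epsilon_0|)$ still holds.

*Forgetting.* Compare the indices $(m,n)$ with $(m,n+1)$, or $(n,n)$ with $(n+1,n+1)$. In either case, the two conditional path laws use the same observations from time $-n$ onwards. Draw one independent path from each.

Consider the last $J=\lfloor n/K\rfloor$ blocks of length $K$ before time $0$. Let $w_j,w_j'$ be the coordinates of block $j$ that are not conditioned on. Their joint density is proportional to

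$$\alpha(w_1)\alpha'(w_1')\prod_{j=2}^J\Xi_j,\qquad\Xi_j=p_j(w_j\mid w_{j-1})\,p_j(w_j'\mid w_{j-1}'),$$

where $p_j$ is the block transition density with the observations inserted.

Call $j$ *good* if blocks $j-1$ and $j$ have norm at most $M$ in both paths. Then $c_M1_{\{j\text{ good}\}}\le\Xi_j\le C$ for some $c_M>0$. Given the paths, mark each good $j$ independently with probability $c_M/\Xi_j$.

In the joint density of paths and marks, a marked $j$ contributes $c_M1_{\{j\text{ good}\}}$ and an unmarked one contributes $\Xi_j-c_M1_{\{j\text{ good}\}}$. If $j$ is marked, this density is unchanged by swapping $w_i$ and $w_i'$ for all $i\ge j$. So the final states $X_0,X_0'$ are exchangeable on the event that a mark exists. Let $\nu,\nu'$ be their laws and $N$ the number of good indices. For bounded $h\ge0$,

$$|\nu h-\nu'h|\le\mathbb E\big[(h(X_0)+h(X_0'))(1-c_M/C)^N\big].$$

Suppose $R_n\le C_0(n+1)$. By (7), both paths have squared norm at most $C_1(n+1)$, except with conditional probability $2e^{-n}$. For $M$ and $n$ large, this forces $N\ge cn$. Hence $\|\nu-\nu'\|_{TV}\le C\rho^n$, which bounds the difference of the two $q$'s.

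Next take $h(X)=p_\theta(z_0\mid X)$. Weighting one path by $h$ amounts to conditioning it on $z_0$ as well, so (7) still applies. Thus $|\nu h-\nu'h|\le C\rho^n(\nu h+\nu'h)$, and for large $n$ the two $\ell$'s differ by at most $C\rho^n$.

These bounds are uniform in $\theta$. Using (8) on the event $R_n>C_0(n+1)$, we see that the $C^0$ norms of both differences are exponentially small in every $L^p$.

*Interpolation.* On a box, the Landau–Kolmogorov inequality states that $\|F\|_{C^r}\le C\|F\|_{C^0}^{1/2}\|F\|_{C^{2r}}^{1/2}$. It extends to $L^1$-valued $F$ by duality. Together with (8), it makes the $C^r$ norms of the differences exponentially small too.

Summing the differences shows that $\ell_{m,m}$ converges exponentially fast, and is within $C\rho^m$ of $\lim_n\ell_{m,n}$. The latter limit is $\ell_m$, because the law of $X_{-m}$ tends to the stationary law in total variation, and observation densities are bounded in $X_{-m}$. The same reasoning applies to $q$. For a fixed history, use the first comparison with $R_n=n+1+|H|^2$. $\square$

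Write $\mathbb G_TF=T^{-1/2}\sum_{t=0}^{T-1}(F\circ\tau^t-\mathbb E_0F)$. A real-valued sequence with short memory satisfies, in every $C^r$,

$$\sum_{t=0}^{T-1}F_t\circ\tau^t=T\,\mathbb E_0F_\infty+\sqrt T\,\mathbb G_TF_\infty+O_P(1),\qquad\mathbb G_TF_\infty=O_P(1).\tag{9}$$

The first statement follows by summing $\rho^t$. For the second, approximate $F_\infty$ by $F_{\lfloor t/2\rfloor}$ and use exponential mixing and fourth moments. The lag-$t$ autocovariance of each derivative is then exponentially small. So every Sobolev norm of $\mathbb G_TF_\infty$ has bounded second moment, and Sobolev embedding applies.

**Lemma B.4.** *Let $\mathbf h,\mathbf k\in\mathbb N_0^d$ with $\mathbf k\ne0$, and put $\kappa=\min_{k_i>0}(h_i+1)/k_i$. Let $I$ be the set of minimisers and $l=|I|$, and write $u=(u_I,w)$. Suppose that $F(\cdot,r)$ has supremum norm and Lipschitz constant at most $Ae^{-r}$ on $[0,1]^d$. With $\Lambda_\varepsilon=\log(1/\varepsilon)$,*

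$$\int_{[0,1]^d}F(u,u^{\mathbf k}/\varepsilon)\,u^{\mathbf h}du=\frac{\varepsilon^\kappa\Lambda_\varepsilon^{l-1}}{(l-1)!\prod_{i\in I}k_i}\Big[\int\!\!\int_0^\infty F((0,w),r)\,r^{\kappa-1}w^{\mathbf h-\kappa\mathbf k}\,dr\,dw+R\Big].$$

*Here $\|R\|\le CA/\Lambda_\varepsilon$ if $l\ge2$, and $\|R\|\le CA\varepsilon^\gamma$ for some $\gamma>0$ if $l=1$. The function $F$ may be Banach-valued.*

*Proof.* For $i\in I$, write $u_i=e^{-\Lambda t_i/k_i}$ with $\Lambda>0$ and $(t_i)$ in the simplex. Then substitute $r=e^{-\Lambda}w^{\mathbf k}/\varepsilon$. Apart from the factor $\varepsilon^\kappa/((l-1)!\prod_I k_i)$, the integral becomes

$$\int\!\!\int_0^\infty1_{\{\Lambda>0\}}\Lambda^{l-1}\,\mathbb EF((u_I,w),r)\,r^{\kappa-1}w^{\mathbf h-\kappa\mathbf k}\,dr\,dw.$$

Here $\Lambda=\Lambda_\varepsilon+\log(w^{\mathbf k}/r)$, and the expectation is over uniform $(t_i)$. Every exponent of $w$ exceeds $-1$.

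If $l\ge2$, each $t_i$ has a bounded density, so $\mathbb E|u_I|\le C/\Lambda$. Replacing $u_I$ by $0$ and $1_{\{\Lambda>0\}}\Lambda^{l-1}$ by $\Lambda_\varepsilon^{l-1}$ therefore costs at most $CAe^{-r}\Lambda_\varepsilon^{l-2}(1+|\log(w^{\mathbf k}/r)|)^{l-1}$.

If $l=1$, the cost is at most $CAe^{-r}e^{-\gamma\Lambda}=CAe^{-r}(\varepsilon r/w^{\mathbf k})^\gamma$ for small $\gamma$. Both bounds are integrable against $r^{\kappa-1}w^{\mathbf h-\kappa\mathbf k}$. $\square$

### B.3. Proof of Theorem 3.1

Put $\Delta_m=\ell_m(\psi)-\ell_m(\psi_0)$. Then $\log L_T=\sum_{t<T}\Delta_t\circ\tau^t$, and $\delta^2/2=-\mathbb E_0\Delta_\infty$ by Lemma B.3. There are four steps.

**Step 1: Coordinates near the equivalence class.** Enumerate the cylinder events $B_j$ given by rational boxes. In each family, let $F_j(\theta)=P_\theta(B_j)-P_0(B_j)$. Apply the inequality $\mathbb D_{KL}(P\|Q)\ge\mathbb E_PG-\log\mathbb E_Qe^G$ to the sum in (6), and optimise over $\lambda$. This gives $\delta^2/2\ge F_j^2/(4C_{B_j})$.

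By Lemma B.2, we can choose $c_j>0$ so small that $D=\sum_jc_jF_j^2$ is analytic on a connected neighbourhood of $\Theta$ and satisfies $D\le\delta^2$ there. Thus $D$ and $\delta$ vanish exactly on $[\psi_0]$. By non-triviality $D\not\equiv0$, so this set is null.

We use resolution of singularities in the following form (Hironaka, 1964; Bierstone and Milman, 1997). Given finitely many nonzero analytic functions near a compact set, there is a proper analytic map $g$ from a manifold onto a neighbourhood of that set, which is a diffeomorphism outside null sets. In suitable coordinates around each point, the Jacobian determinant of $g$ and each function composed with $g$ are monomials times nonvanishing functions.

Apply this to $D$ and the functions defining $\Theta$. Cover $g^{-1}(\Theta)$ by finitely many open coordinate cubes, take a partition of unity whose members are positive on them, and split the cubes into orthants. This writes $\Pi$ as a finite sum of images, under maps $g$, of measures

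$$\varphi(u)\,u^{\mathbf h}\,du\quad\text{on }[0,1]^d,\qquad\text{with }D\circ g\asymp u^{2\mathbf k}.$$

Each $\varphi$ is smooth, and positive on $[0,1)^d$. Since $\psi_0$ lies in the support, some cube has $\mathbf k\ne0$.

**Step 2: The likelihood in these coordinates.** Suppose a smooth $F$ vanishes to order $k_i$ on each face $\{u_i=0\}$. Taylor's formula with integral remainder shows that $F/u^{\mathbf k}$ is smooth, with $\|F/u^{\mathbf k}\|_{C^r}\le C\|F\|_{C^{r+|\mathbf k|}}$.

Each $F_j\circ g$ vanishes in this way, since $c_jF_j^2\le D$. Rational boxes determine densities, so the same holds for the $L^1$-valued analytic map $p_{g(u)}(z_1^m)-p_{\psi_0}(z_1^m)$. Its Taylor series converge absolutely for almost every $z_1^m$, so the vanishing also holds pointwise. Taking logarithms gives

$$\Delta_m\circ g=u^{\mathbf k}\zeta_m(u),$$

and $(\zeta_m)$ has short memory by the division bound.

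Fix $m$ and put $\Sigma_m=\sum_{t<m}\zeta_t\circ\tau^t$, so that $\log L_m=u^{\mathbf k}\Sigma_m$. We have $p_\theta(z_1^m)\le C$ and $p_{\psi_0}(z_1^m)\ge ce^{-C|z_1^m|^2}$. By (4), $\mathbb E_0L_m^{1+\gamma}=\mathbb E_\theta L_m^\gamma$ is therefore bounded in $\theta$ for small $\gamma$. Moreover,

$$\frac{|L_m-1|}{u^{\mathbf k}}\le|\Sigma_m|(1+L_m),\qquad0\le\frac{L_m-1-\log L_m}{u^{2\mathbf k}}\le\Sigma_m^2(1+L_m).$$

By Hölder's inequality both quotients are uniformly integrable. As $u$ tends to a point of $\{u^{\mathbf k}=0\}$, the quotient $(L_m-1)/u^{\mathbf k}$ tends in $L^1$ to $\Sigma_m$, and the second tends to $\Sigma_m^2/2$.

Since $(L_m)$ is a mean-one martingale, $(\Sigma_m)$ is a centred martingale on $\{u^{\mathbf k}=0\}$. Take expectations of the second quotient and then differences in $m$. This shows that $-2\mathbb E_0\Delta_m/u^{2\mathbf k}$ is bounded, hence smooth, and equals $\mathbb E_0\zeta_m^2$ on that set. The division bound lets us pass to $m=\infty$. Using $\delta^2\ge D$, we get

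$$\delta\circ g=u^{\mathbf k}b(u)$$

with $b$ smooth and positive.

The direction $v(u)=\zeta_\infty(u)/b(u)$ thus extends smoothly to the closed cube. On $\{u^{\mathbf k}=0\}$ it has norm one, and conditional mean zero given $z_{-\infty}^{-1}$. Put $\xi_T(u)=\mathbb G_Tv(u)$. Since $\mathbb E_0v=-\delta/2$, Equation 9 yields

$$\log L_T=\sqrt T\,\delta\,\big(\xi_T+O_P(T^{-1/2})\big)-T\delta^2/2,\qquad\xi_T=O_P(1),\tag{10}$$

with both stochastic bounds in $C^1$.

**Step 3: The limit and the tempered CID.** Among cubes with $\mathbf k\ne0$, call *leading* those with the smallest $\kappa$ and, subject to this, the largest $l$. Let $\mathcal E$ be the disjoint union of their faces $\{u_I=0\}$. Normalise the measure

$$\frac{\varphi\,b^{-\kappa}\,w^{\mathbf h-\kappa\mathbf k}}{\prod_{i\in I}k_i}\,dw$$

on $\mathcal E$ to a probability measure $\mu$. We use the same symbol for its image under $u\mapsto(g(u),v(u))$.

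Apply Lemma B.4 to $F=\varphi\,G(g,v)\,\chi(rb)$. Here $G\ge0$ is bounded and Lipschitz, and $\chi$ is a compactly supported Lipschitz approximation of $1_{[0,1]}$, from above or below. This proves the asymptotics of $\Pi(\delta\le\varepsilon)$ and the weak convergence to $\mu$.

Now let $\beta\in\{1,T^{-1/2}\}$ and $\varepsilon=(\beta T)^{-1/2}$. By (10), with $r=u^{\mathbf k}/\varepsilon$,

$$L_T^\beta=\exp\big\{rb\sqrt\beta\,(\xi_T+O_P(T^{-1/2}))-r^2b^2/2\big\}.$$

For $G=G(\psi)$ of class $C^1$, Lemma B.4 applies with $A=O_P(1)\|G\|_{C^1}$. Non-leading cubes contribute relative order $\omega_T$, and those with $\mathbf k=0$ are exponentially small. Choosing $\gamma\le1/4$ small enough, we obtain

$$\int G\,L_T^\beta\,d\Pi=c\,\varepsilon^\kappa\Lambda_\varepsilon^{l-1}\Big[\int G\,S(\sqrt\beta\,\xi_T)\,d\mu+O_P(\omega_T)\|G\|_{C^1}\Big].\tag{11}$$

The error is uniform in $G$, so $G$ may depend on the data. Lemma B.3 gives $\|q^{H_T}\|_{C^1}=O_P(1)$. Divide (11) for $G=q^{H_T}$ by (11) for $G=1$, whose bracket is bounded away from zero in probability.

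For $\beta=T^{-1/2}$ we have $S(\sqrt\beta\,\xi_T)=S(0)+O_P(T^{-1/4})$, which proves (c). For $\beta=1$,

$$Q_T=\frac{\int q^{H_T}S(\xi_T)\,d\mu}{\int S(\xi_T)\,d\mu}+O_P(\omega_T).\tag{12}$$

Normalised sums of stationary ergodic square-integrable martingale differences are asymptotically Gaussian (Billingsley, 1961). Together with the $C^1$ bound, this gives $\xi_T\Rightarrow W(v(\cdot))$ in $C(\mathcal E)$.

In the running context, restricting $q^{H_T}$ to the last $m$ observations changes it by $O_P(\rho^m)$, uniformly in $T$. Dropping the last $\lceil T^{1/4}\rceil$ summands of $\xi_T$ changes it by $o_P(1)$. By mixing, the two remaining quantities are asymptotically independent. Hence $(\xi_T,q^{H_T})\Rightarrow(W\circ v,q^H)$ with $H$ independent of $W$, and (12) proves (a).

**Step 4: The exact criterion.** We claim that for continuous $G(\psi)$, with values in a separable Banach space,

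$$\int G\,S(W(v))\,d\mu=0\ \text{ almost surely}\quad\text{implies}\quad\mathbb E_\mu[G\mid v]=0.\tag{13}$$

The map $\xi\mapsto\int G\,S(\xi)\,d\mu$ is continuous on $C(\mathcal E)$, so it vanishes on the support of the law of $W\circ v$. The support of a centred Gaussian law on a separable Banach space contains its Cameron–Martin space (Bogachev, 1998, Theorem 3.6.1). Therefore

$$\int G\,S(t\langle e,v\rangle)\,d\mu=0\qquad\text{for all }e\in L^2(P_0),\ t\in\mathbb R.$$

Every derivative $S^{(n)}(0)=\int_0^\infty r^{\kappa+n-1}e^{-r^2/2}dr$ is positive. Differentiating at $t=0$ thus gives $\int G\langle e,v\rangle^nd\mu=0$ for all $n\ge0$. Summing the exponential series gives $\int Ge^{i\langle e,v\rangle}d\mu=0$. Characteristic functionals determine finite signed measures on a separable Hilbert space. Applying this to countably many separating linear functionals of $G$ proves (13).

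If (i) holds, the limit equals some $c^H$. For almost every $H$, apply (13) to $G=q^H-c^H$. This gives (ii).

Suppose (ii) holds. Expanding $v(u)$ in an orthonormal basis shows that, almost surely, $\xi_T(u)$ agrees $\mu$-almost everywhere with a measurable function of $v(u)$. In the running context, replace $H_T$ in (12) and in $\bar Q_T$ by the actual infinite past, at a cost of $O_P(\rho^T)$. For each realisation of the data, conditioning on $v$ under $\mu$ now shows that the ratio in (12) is exactly the $\mu$-average of $q$. This gives (iii).

Finally, suppose $Q_T-\int q^{H_T}d\nu\to0$ in probability for some $\nu$. By the joint convergence in Step 3, the limit (3) equals $\int q^Hd\nu$, so (i) holds. This proves that (iii) implies (i), as well as the last assertion of (b). $\square$

### B.4. Proof of Theorem 3.2

**Step 1: Identifying $\mu$.** Apply Proposition B.1 to a countable set of smooth functions $G$ that is uniformly dense among continuous functions on the support. For almost every $\psi_0$, each posterior mean tends to the constant $\mathbb E_\Pi[G\mid[\psi_0]]$. By (11) and (13), $\mathbb E_\mu[G\mid v]$ equals that constant. Thus $\psi$ has the stated law under $\mu$ and is independent of $v$.

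**Step 2: Regular coordinates almost everywhere.** Fix a family and let $\Phi(\theta)=(P_\theta(B_j))_j$. Let $d_0\ge1$ be the largest Jacobian rank of any finite subvector of $\Phi$. Choose $d_0$ coordinates $\eta$ that attain this rank. By analyticity they attain it almost everywhere, so the image of the prior under $\eta$ is absolutely continuous.

By maximality of $d_0$, the set where $d\eta$ has full rank is covered by countably many charts on which $\Phi=\phi_i\circ\eta$. Each $\phi_i$ is coordinatewise analytic on a ball $V_i\subset\mathbb R^{d_0}$. Also fix a decomposition of the prior into cubes as in Appendix B.3, made without $D$ and hence independent of $\psi_0$.

Discard the following values of $\eta$:

- the critical values of $\eta$, and of $\eta\circ g$ on each relatively open face of each cube, including its interior;
- the points at which $\phi_i=\phi_{i'}$, for pairs that are not identical on $V_i\cap V_{i'}$.

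The first set is null by Sard's theorem, and the second by analyticity. So almost every $\theta_0$ is interior to $\Theta$ and has a value $\eta_0$ that was not discarded.

For such $\theta_0$, finitely many charts cover the compact set $[\theta_0]\cap\Theta$, and their maps $\phi_i$ agree near $\eta_0$. On a neighbourhood of the whole class, $P_\theta$ therefore depends on $\eta$ alone. Composing with a smooth local section of $\eta$, we may apply Lemma B.3 with $\eta$ as the parameter.

Let $\chi$ be a smooth cutoff, supported in this neighbourhood and equal to one near the class. We claim that the image of $\chi G\,d\Pi$ under $\eta$ has a density $n_G$ near $\eta_0$, with

$$\|n_G\|_{C^2}\le C\|G\|_{C^2}.$$

Indeed, at each point of a cube above $\eta_0$, the map $\eta\circ g$ is a submersion along the face containing that point. We can thus replace $d_0$ free coordinates of that face by $\eta$, and integrate out the others using a partition of unity.

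Since $\theta_0$ is interior, $n_1(\eta_0)>0$. The ratio $\bar G=n_G/n_1$ is the class average of $G$ within the family.

The function $\delta^2/2$ is smooth in $\eta$ and vanishes at $\eta_0$. It is at least $c|\eta-\eta_0|^2$, because $\delta^2\ge D$. Its Hessian $\mathcal I$ is therefore positive definite, and the family gives $\{\delta\le\varepsilon\}$ a mass of order $\varepsilon^{d_0}$.

For almost every $\psi_0$, the law $\Pi(\cdot\mid[\psi_0])$ gives positive mass to the family containing $\psi_0$. By Step 1, so does $\mu$. Hence $\Pi(\delta\le\varepsilon)\asymp\varepsilon^{d_0}$ and $l=1$. Theorem 3.1(b) now gives (a).

**Step 3: The central limit theorem.** Suppose there is one family, so that $\int G\,d\mu=\bar G(\eta_0)$. Apply the martingale argument of Appendix B.3, Step 2, along lines through $\eta_0$. It shows that the score $\nabla_\eta\ell_\infty(\eta_0)$ is a martingale difference with covariance $\mathcal I$. Hence $Z_T=\mathbb G_T\nabla_\eta\ell_\infty(\eta_0)\Rightarrow\mathcal N(0,\mathcal I)$.

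By (9) in $C^2$, locally uniformly in $t$,

$$\log L_T(\eta_0+t/\sqrt T)=t\cdot Z_T-\tfrac12t^\top\mathcal It+o_P(1).$$

On a fixed neighbourhood of $\eta_0$, the left side is at most $O_P(1)|t|-c|t|^2$. Outside any neighbourhood of the class, $\delta$ is bounded below, so the posterior mass there is exponentially small by (10) and (11).

By dominated convergence, the local posterior mean of $t$ is $\mathcal I^{-1}Z_T+o_P(1)$, and its second moment is $O_P(1)$. A Taylor expansion of $\bar G$ gives, uniformly in $G$,

$$\sqrt T\Big(\int G\,d\Pi_T-\int G\,d\mu\Big)=\nabla\bar G(\eta_0)\cdot\mathcal I^{-1}Z_T+o_P(1)\|G\|_{C^2}.$$

Take $G=q^{H_T}$. It converges in distribution in $C^2$ by Lemma B.3, and it is asymptotically independent of $Z_T$ as in Appendix B.3, Step 3. This proves (b). $\square$

### B.5. Further Notes on the Theorems

For analytic priors, Theorem 3.1 strengthens the theorem of Thumm et al. (2026) wherever the latter applies. Suppose that, in the fixed context, $Q_T(y)$ converges in probability to a constant for every $y$. The Gaussian noise on the outcome bounds all the densities uniformly, so the convergence also holds in $L^1$ on bounded intervals. The limit (3) is then nonrandom, which is condition (i). By (iii), the same convergence holds in total variation, at rate $\omega_T$.
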